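# Dynamic demand with fixed effects when depreciation never stops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fixed-effects model of dynamic demand in Aguirregabiria (2023), where depreciation rates are identified under the assumption that depreciation stops within half the length of the panel. I remove that assumption. Four purchase events per household identify all the structural parameters, whether or not depreciation stops, with unrestricted heterogeneity in tastes, discount factors and beliefs about prices. If households are followed for only $T$ periods and depreciation continues throughout, the identified set for a depreciation rate $\beta$ has width at most $\exp\{-\beta T^2/8+O(T)\}$. The constant $1/8$ is sharp for any fixed number of purchases, three or more. With $N$ households and three purchases each, $\beta$ can be estimated at the rate $N^{-1/4+o(1)}$, and this rate is minimax. The estimator uses an explicit approximate moment condition and solves no dynamic program.

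## 1 Introduction

A household that has not bought a product for a long time is more likely to buy it today, because its stock has run down or its durable has worn out. The strength of this *duration dependence* determines how much a promotion borrows from future sales. It is hard to measure, because households with long gaps between purchases also have different tastes. When households are forward-looking, those tastes enter the value of waiting in a nonlinear way.

Aguirregabiria (2023), building on Aguirregabiria, Gu and Luo (2021), identifies a forward-looking demand model with *Fixed Effects (FE)* from four purchase events per household. For the depreciation rates, his result requires a cap: depreciation must stop at a duration $d^*\le (T-1)/2$, where $T$ is the length of the panel. Continuation values are flat beyond the cap, so they cancel from a suitable ratio of probabilities. This excludes linear depreciation without a cap, which is the baseline specification of that paper. It also excludes any product that is still wearing out halfway through the panel.

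In this paper, I dispense with the cap and obtain three results.

1. **Identification.** Four purchase events identify all the parameters for any unknown $d^*$, finite or infinite. Three suffice for the price coefficient and the depreciation rates (Proposition 1).
2. **Finite windows.** If depreciation continues through a window of $T$ periods, the worst-case width of the identified set for a depreciation rate $\beta$ is $\exp\{-\beta T^2/8+O(T)\}$, for any fixed number of purchases, three or more (Proposition 2).
3. **Estimation.** Without a cap, the minimax rate from three purchases is $N^{-1/4+o(1)}$. No fixed number of purchases gives the parametric rate (Proposition 3).

Two properties of the model drive these results. A consumer can always buy her last brand again, which bounds her odds of waiting uniformly in her fixed effects. Moreover, those odds are an analytic function of $e^{-\beta d}$, where $d$ is duration. A weighted sum of two-spell probabilities removes all the Taylor coefficients of this function, up to a very small remainder.

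Consumers here may hold different, and possibly mistaken, beliefs about prices. The identification results and upper bounds therefore apply in particular to the original model, where beliefs are common and correct. The lower bounds use the freedom in beliefs, and I do not claim them for a known price process.

The matching of prices across periods comes from Honoré and Kyriazidou (2000). Exact moment conditions that avoid matching have been developed by Bonhomme (2012), Dano (2023), Honoré and Weidner (2025) and, for multinomial choice, Dano, Honoré and Weidner (2026). These papers do not treat a continuation value that varies with an unbounded duration. The use of approximately valid moment conditions follows Dhaene and Weidner (2023). Honoré and Tamer (2006) and Chernozhukov, Fernández-Val, Hahn and Newey (2013) study identified sets that shrink with $T$.

Kasahara and Shimotsu (2009), Hu and Shum (2012) and Bunting (2022) identify dynamic models together with the distribution of types. They rely on rank or injectivity conditions and on restrictions on how types relate to covariates, neither of which I impose. Honoré (1993) and Alvarez, Borovičková and Shimer (2024) use two spells to control for heterogeneity in other duration models.

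Section 2 presents the model. Section 3 contains the identification results, Section 4 deals with estimation, and Section 5 concludes.

## 2 Model

### 2.1 Basics

There are $J$ brands. In each period a consumer buys one unit of brand $y_t\in\{1,\dots,J\}$ or buys nothing, $y_t=0$. Her endogenous state is the last brand bought, $\ell_t$, and the time since that purchase, $d_t\geq1$. Buying $j$ leads to the state $(j,1)$, and waiting leads to $(\ell_t,d_t+1)$. Prices are known functions of an observed state $s_t=(z_t,e_t)$, with a persistent part $z_t$ and a transitory part $e_t$. I omit the consumer index and condition on income and other observed characteristics.

### 2.2 Utility

Flow utility is

$$
U_t=\begin{cases}\alpha(\ell_t)-\beta^{dep}(\ell_t)\min\{d_t,d^*_{\ell_t}\}+\varepsilon_t(0)&\text{if }y_t=0,\\[2pt]
\alpha(j)+\gamma\, h(j,s_t)-\beta^{sc}(\ell_t,j)+\varepsilon_t(j)&\text{if }y_t=j>0.\end{cases}\tag{1}
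$$

The vector $\alpha\in\mathbb R^J$ contains the fixed effects. The known function $h(j,s)$ is the change in the utility index of the composite good from paying for brand $j$. Switching costs satisfy $\beta^{sc}(j,j)=0$, and depreciation rates are positive. The caps $d_j^*\in\{2,3,\dots\}\cup\{\infty\}$ are unknown.

As in Aguirregabiria (2023), the structural parameters are $\gamma$, the rates $\beta^{dep}(j)$, and the sums $\tilde\beta^{sc}(k,j)=\beta^{sc}(k,j)+\beta^{sc}(j,k)$.

### 2.3 Prices and beliefs

**ASSUMPTION 1.** *(A) Each consumer forecasts $s_{t+1}$ with her own Markov kernel $\Pi(ds'\mid z_t)$. (B) For some $\kappa>1$, $|\gamma h(j,s)|\le\log\kappa$ for all $j$ and $s$.* ∎

Part (B) holds when $h$ is continuous and prices lie in a compact set. A consumer's *type* is $\omega=(\alpha,\delta,\Pi)$, where $\delta\in[0,1)$ is her discount factor.

**ASSUMPTION 2.** *The shocks $\varepsilon_t(j)$ are i.i.d., mean-zero, type I extreme value, and independent of the type, the initial state and the path of prices. The joint distribution of these last three is unrestricted.* ∎

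### 2.4 Consumer decision problem

Write $\Pi\phi$ for the consumer's expectation of $\phi(s_{t+1})$. The integrated value function solves

$$
V(\ell,d,s)=\log\big[a_0(\ell,d,z)+R_\ell(s)\big],\qquad R_\ell(s)=\sum_{k=1}^J a_k(z)\,e^{\gamma h(k,s)-\beta^{sc}(\ell,k)},\tag{2}
$$

where

$$
\begin{aligned}
\log a_0(\ell,d,z)&=\alpha(\ell)-\beta^{dep}(\ell)\min\{d,d_\ell^*\}+\delta\,\Pi V(\ell,d+1,\cdot),\\
\log a_k(z)&=\alpha(k)+\delta\,\Pi V(k,1,\cdot).
\end{aligned}
$$

Choice probabilities are proportional to the $J+1$ terms inside the logarithm in (2).

Because buying is always possible, the Bellman operator maps bounded functions into bounded functions even without a cap, and it is a contraction. It preserves the property of being nonincreasing in $d$ and constant for $d\ge d^*_\ell$. Hence $V$ is bounded and has this property.

## 3 Identification

Each consumer makes a purchase in period $0$, so that $d_1=1$. A *spell* is the time from one purchase to the next. In the *design* $(K,T)$, her choices and prices are recorded until she completes $K$ spells or $T$ periods pass, whichever comes first. Thus $K=3$ means at most four purchase events. Either limit may be infinite. Let $E_{j,T}$ be the event $\{\ell_1=j,\ s_1=\dots=s_T\}$.

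**ASSUMPTION 3.** *(A) $\mathbb P(E_{j,T})>0$ for all $j$ and all finite $T$. (B) For some $j$, with positive probability, $\ell_1=j$, $z_1=z_2=z_3$, $e_2=e_3$ and $h(j,s_1)\ne h(j,s_2)$.* ∎

These are matching conditions of the kind used by Aguirregabiria (2023). The proofs of Propositions 1 and 2(a) use only that the probabilities along a matched price path are mixtures over types. They therefore also cover continuous prices whenever those probabilities are identified by continuity.

### 3.1 The odds of waiting

Fix a brand $j$, and write $\beta=\beta^{dep}(j)$, $q=e^{-\beta}$ and $d^*=d_j^*$. For a given type whose last brand is $j$, define

$$
O_d(s)=\frac{a_0(j,d,z)}{R_j(s)},\qquad \pi(s)=\frac{a_j(z)e^{\gamma h(j,s)}}{R_j(s)}.
$$

The first is the odds of waiting. The second is the probability that a purchase is of brand $j$, which does not depend on $d$. The recursion below is a form of the Hotz and Miller (1993) representation, with a purchase as the renewal action.

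**LEMMA 1.** *Under Assumptions 1 and 2, for every type and price state:*

*(a) $O_d\le\kappa q^{\min\{d,d^*\}}$.*

*(b) There is a function $u(s)$ with $\pi/[\kappa(1+\kappa)]\le u\le\kappa$ such that*

$$
O_d=u\,q^{\min\{d,d^*\}}\exp\{\delta\,\Pi\log(1+O_{d+1})\}.\tag{3}
$$

*(c) If $n<d^*$, then $\beta\le\log(O_n/O_{n+1})\le\beta+\kappa q^{n+1}$, with equality on the left when $n=d^*-1$. If $n\ge d^*$, then $O_n=O_{n+1}$.*

*Proof.* We have $R_j\ge a_j/\kappa$. Also $a_0(j,d,z)\le a_jq^{\min\{d,d^*\}}$, because $V(j,d+1,\cdot)\le V(j,1,\cdot)$. This gives (a).

Substituting $V(j,d,\cdot)=\log R_j+\log(1+O_d)$ into the definitions of $a_0$ and $a_j$ gives (3), with

$$u=\pi e^{-\gamma h(j,\cdot)}\exp\{-\delta\,\Pi\log(1+O_1)\}.$$

The bounds on $u$ follow from $O_1\le\kappa$.

Finally, $O_d$ is nonincreasing in $d$ and constant for $d\ge d^*$. For $n<d^*$, equation (3) gives

$$\log(O_n/O_{n+1})=\beta+\delta\,\Pi\log\frac{1+O_{n+1}}{1+O_{n+2}}.$$

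The last term lies in $[0,\kappa q^{n+1}]$ and vanishes when $n+1=d^*$. ∎

At a constant price state, a spell exceeds $d$ with probability $S_d$ and equals $d$ with probability $f_d$, where

$$
S_d=\prod_{i=1}^d\frac{O_i}{1+O_i},\qquad f_d=\frac{S_{d-1}}{1+O_d}=\frac{S_d}{O_d}.\tag{4}
$$

For $d<d^*$, equations (3) and (4) imply

$$
\log\frac{f_{d+1}}{f_d}=\log u-\beta d+(\delta\Pi-1)\log(1+O_{d+1}),\tag{5}
$$

and the last term is at most $\kappa q^{d+1}$ in absolute value.

### 3.2 Point identification without a cap

Let $\mathbf 0_n$ be a run of $n$ periods without a purchase. Consider the histories

$$A_n=(\mathbf 0_{n-1},j,\mathbf 0_{n+1}),\qquad B_n=(\mathbf 0_n,j,\mathbf 0_n),$$

which are those of Aguirregabiria, Gu and Luo (2021) and Aguirregabiria (2023). Define

$$\Delta_n=\log\mathbb P(B_n\cap E_{j,2n+1})-\log\mathbb P(A_n\cap E_{j,2n+1}).$$

**PROPOSITION 1.** *Under Assumptions 1 to 3, the design $(3,\infty)$ identifies all the structural parameters and the caps. More precisely:*

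*(a) Two spells identify the cap and the depreciation rate of each brand:*

$$
d^*=\min\{n\geq 1:\Delta_n=0\},\qquad\beta=\inf_{n<d^*}\Delta_n,\tag{6}
$$

*where $\min\emptyset=\infty$.*

*(b) The design $(2,3)$ identifies $\gamma$, and the design $(3,3)$ identifies $\tilde\beta^{sc}$.*

*(c) If $d^*=\infty$, one spell identifies $\beta$ without any matching of prices. With $D$ the length of the first spell,*

$$\beta=-2\lim_{d\to\infty}d^{-2}\log\mathbb P(D>d\mid\ell_1=j).$$

*Proof.* (a) Given the type and the price state, $A_n$ and $B_n$ have probabilities $\pi f_nS_{n+1}$ and $\pi f_{n+1}S_n$. By (4), the second divided by the first is $O_n/O_{n+1}$. So $e^{\Delta_n}$ is a weighted average of this ratio, and $\Delta_n$ satisfies the bounds and equalities in Lemma 1(c). This gives (6).

(b) Condition on a price path as in Assumption 3(B), and compare the histories $(j,0,j)$ and $(0,j,j)$. Both have the logit denominators of the states $(j,1,s_1)$, $(j,1,s_2)$ and $(j,2,s_2)$. Both numerators contain $a_j^2a_0(j,1,z_1)$. The ratio of their probabilities is therefore $\exp\{\gamma[h(j,s_1)-h(j,s_2)]\}$ for every type.

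For switching costs I use the comparison in Aguirregabiria (2023). On $E_{k,3}$, the histories $(j,k,j)$ and $(k,j,j)$ visit the same states and buy the same brands. Their probabilities have ratio $\exp\{-\tilde\beta^{sc}(k,j)\}$ for every type.

(c) For each type, $V$ is bounded, so $\pi$ is bounded away from zero and $\underline u=\inf_s u(s)>0$. By Lemma 1, along any price path the probability of $D>d$ lies between

$$[\underline u/(1+\kappa)]^dq^{d(d+1)/2}\qquad\text{and}\qquad\kappa^dq^{d(d+1)/2}.$$

Integrate, keeping in the lower bound only a set of types of positive probability on which $\underline u$ exceeds a constant. The limit follows. ∎

With a finite cap, (6) uses only $n\le d^*$ and reduces to the earlier result. Without a cap it is identification at infinity, in the sense of Chamberlain (1986). What matters then is how much a finite window reveals. The error in $\Delta_n$ is exponentially small in $n$, and the next subsection makes it exponentially small in $n^2$.

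### 3.3 Differencing out the continuation value

From now on, $\beta$ lies in a given interval $\mathcal B=[\underline\beta,\overline\beta]\subset(0,\infty)$ with nonempty interior, and $\kappa$ is given. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the type, the window or the sample size.

Let $r=1/(8\kappa)$, and let $d_0$ be the smallest integer with $e^{-\underline\beta d_0}<r$. A function is called analytic on a closed disc if it is continuous there and analytic inside.

**LEMMA 2.** *For every type there is a function $g(x,s)$, analytic on $|x|\le r$, with $|g|\le2\kappa|x|$ and*

$$
g(x,\cdot)=u\,x\exp\{\delta\,\Pi\log(1+g(qx,\cdot))\}.\tag{7}
$$

*If $d^*\ge T>d_0$, then at any constant price state*

$$
f_d=\bar f\,u^dq^{d(d-1)/2}\,\Psi(q^d)\,e^{\vartheta_d},\qquad d_0\le d<T.\tag{8}
$$

*Here $\bar f>0$ does not depend on $d$. The function $\Psi$ is analytic on $|x|\le r$, with $1/C\le|\Psi|\le C$. The error satisfies $|\vartheta_d|\le\min\{C,\ C^Tq^{(T^2-d^2)/2}\}$. If $d^*=\infty$, then $\vartheta_d=0$ and $O_d=g(q^d,\cdot)$ for all $d\ge d_0$.*

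*Proof.* Consider the functions that are analytic in $x$, measurable in $s$, and satisfy $|g|\le2\kappa|x|\le1/4$. On this range $|\log(1+g)|\le\log(4/3)$, and $\log(1+g)$ has Lipschitz constant $4/3$. The right side of (7) therefore maps this set into itself. It is a contraction in the supremum norm, with modulus at most $\kappa r(4/3)^2<1$. Its fixed point $g$ is positive for $x\in(0,r]$.

For $d_0\le d\le d^*$, let $\epsilon_d=\sup_s|\log O_d(s)-\log g(q^d,s)|$. Comparing (3) with (7) gives $\epsilon_d\le1$. For $d<d^*$ it also gives

$$\epsilon_d\le\sup_s\big|\log(1+O_{d+1})-\log(1+g(q^{d+1},s))\big|\le2\kappa q^{d+1}\epsilon_{d+1},$$

because both $O_{d+1}$ and $g(q^{d+1},s)$ are at most $2\kappa q^{d+1}$. Iterating up to $T$ yields $\epsilon_d\le(2\kappa)^Tq^{(T^2-d^2)/2}$. If $d^*=\infty$, let $T\to\infty$ to obtain $\epsilon_d=0$.

Now define

$$\zeta(x)=(\delta\Pi-1)\log(1+g(qx,\cdot)),\qquad\Psi(x)=\exp\Big\{-\sum_{i\ge0}\zeta(q^ix)\Big\}.$$

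Since $|\zeta(x)|\le C|x|$, the function $\Psi$ has the stated properties, and $\Psi(qx)/\Psi(x)=e^{\zeta(x)}$. The last term of (5) differs from $\zeta(q^d)$ by at most $4\kappa q^{d+1}\epsilon_{d+1}$. Summing (5) from $d_0$ gives (8), with $|\vartheta_d|\le C\max_{d_0\le i\le d}\epsilon_i$. ∎

Let $n=\lfloor T/2\rfloor$ and $\bar m=n-d_0-1$. Let $Q_m$ be the probability of the following event: $E_{j,2n}$ occurs, the first spell lasts $n+m$ periods and ends with brand $j$, and the second spell lasts $n-m$ periods. Thus

$$Q_m=\mathbb E\big[1\{E_{j,2n}\}\,\pi f_{n+m}f_{n-m}\big].$$

The approximate moment condition is based on the function

$$
M_n(b)=\sum_{|m|\le\bar m}(-1)^m\,e^{b\,m(m+1)/2}\,Q_m.\tag{9}
$$

**LEMMA 3.** *Suppose Assumptions 1, 2 and 3(A) hold and $d^*\ge T$. For all $n$ larger than a constant:*

*(a) $|\log(Q_m/Q_0)+\beta m^2|\le Cq^{n-|m|}$ for $|m|\le\bar m$.*

*(b) $|M_n(\beta)|\le C^nq^{n^2/2}Q_0$.*

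*(c) $M_n'(b)\le-cQ_0$ whenever $|b-\beta|\le c$.*

*Proof.* (a) In $\log(f_{n+m}f_{n-m}/f_n^2)$, computed from (5), the terms $\log u$ cancel. The terms $-\beta d$ add up to $-\beta m^2$, and the remaining terms are bounded by $Cq^{n-|m|}$. This holds for every type, and hence for the mixture.

(b) Let $W=1\{E_{j,2n}\}\pi\bar f^2u^{2n}q^{n^2-n}$, which does not depend on $m$. By (8), $\mathbb EW\le CQ_0$ and

$$
M_n(\beta)=\mathbb E\Big[W\sum_{|m|\le\bar m}(-1)^mq^{m(m-1)/2}\,\Psi(q^{n+m})\Psi(q^{n-m})\,e^{\vartheta_{n+m}+\vartheta_{n-m}}\Big].
$$

Replacing the last exponential by one changes the $m$-th term of the sum by at most

$$C^nq^{[m^2+4n^2-(n+|m|)^2]/2}\le C^nq^{n^2/2}.$$

It remains to bound the sum without that factor. Expand $\Psi(x)=\sum_{a\geq0}\psi_ax^a$, where $|\psi_a|\le Cr^{-a}$ by Cauchy's estimate. The sum equals

$$\sum_{a,a'\geq0}\psi_a\psi_{a'}\,q^{n(a+a')}\,\Theta(a-a'),\qquad \Theta(a)=\sum_{|m|\le\bar m}(-1)^mq^{m(m-1)/2+am}.$$

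I claim that, for every integer $a$,

$$
|\Theta(a)|\le2\,q^{\bar m(\bar m-1)/2-\bar m|a|}.\tag{10}
$$

The substitution $m\mapsto1-2a-m$ preserves the exponent and reverses the sign. So the series over all integers $m$ sums to zero. If $|a|\le\bar m$, the two omitted tails are alternating series with decreasing terms, bounded by the terms at $m=\pm\bar m$. If $|a|>\bar m$, the terms of $\Theta(a)$ are monotone in absolute value, so the sum is bounded by one of its end terms. This proves (10).

Since $q^{n-\bar m}/r<q$, the double sum is at most

$$Cq^{\bar m(\bar m-1)/2}\sum_{a,a'\geq0}q^{a+a'}\le C^nq^{n^2/2}.$$

(c) Differentiating (9) gives

$$\frac{M_n'(b)}{Q_0}=\sum_{|m|\le\bar m}(-1)^m\frac{m(m+1)}2\,e^{(b-\beta)m(m+1)/2}\,q^{m(m-1)/2}\,\frac{Q_m}{q^{m^2}Q_0}.$$

By (a), the last ratio is bounded, and it tends to one for each fixed $m$. For $|b-\beta|\le\underline\beta/2$ the terms have a common summable bound. Hence, as $n\to\infty$ and $b-\beta\to0$, the expression converges, uniformly over populations, to

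$$\sum_{m\in\mathbb Z}(-1)^m\frac{m(m+1)}2q^{m(m-1)/2}=-\sum_{m\ge0}(-1)^m(2m+1)q^{m(m+1)/2}=-\prod_{i\ge1}(1-q^i)^3.$$

The first equality pairs $m+1$ with $-m$. The second is Jacobi's identity (Hardy and Wright, 2008, Theorem 357). The product is bounded away from zero on $\mathcal B$. ∎

### 3.4 The width of the identified set

The identified set for $\beta$ consists of the values in $\mathcal B$ that reproduce the distribution of the data for some specification of the rest of the model satisfying Assumptions 1 and 2. Its width is its diameter.

**PROPOSITION 2.** *Consider the design $(K,T)$ with $T<\infty$, under Assumptions 1, 2 and 3(A).*

*(a) Let $K\ge2$. If it is known that $d^*\ge T$, and in particular if there is no cap, the width is at most $C^Te^{-\beta T^2/8}$. If nothing is known about $d^*$, it is at most $C^Te^{-\beta T^2/32}$.*

*(b) Let $K$ be finite and $\beta$ interior to $\mathcal B$. For each $T$ there is a population without a cap for which the width is at least $C^{-T}e^{-\beta T^2/8}$.*

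*(c) Let $K=\infty$ and $\beta$ interior to $\mathcal B$. For each $T$ there is a population of consumers of a single type, without a cap, for which the width is at least $C^{-T}e^{-\beta T^2/2}$.*

*Parts (b) and (c) hold even if $\gamma$, the switching costs and the absence of a cap are known. Their constants may depend on $\beta$, $J$ and, in (b), $K$.*

*Proof of (a).* Enlarging $C$ takes care of small $T$. Suppose $d^*\ge T$ is known, and let $\beta'$ belong to the identified set. Lemma 3 applies to both $\beta$ and $\beta'$, with the same probabilities $Q_m$.

Part (a) of that lemma, with $m=1$, gives $|\beta-\beta'|\le Ce^{-\underline\beta n}$. For large $n$ this is below $\min\{c,n^{-2}\}$. Parts (b) and (c) then give

$$cQ_0|\beta-\beta'|\le|M_n(\beta)|+|M_n(\beta')|\le C^ne^{-\beta n^2/2}Q_0.$$

Since $n\ge(T-1)/2$, the first bound follows.

If $d^*$ is unknown, let $n'=\lfloor(T-1)/2\rfloor$, so that $\Delta_1,\dots,\Delta_{n'}$ are observed. If $\Delta_{n'}=0$, then (6) identifies $\beta$. Otherwise every compatible specification has $d^*\ge n'+1\ge T/2$, and the first bound applies with the window $n'+1$. ∎

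Parts (b) and (c) are proved in the next subsection.

### 3.5 Observationally equivalent populations

Fix $\beta$ interior to $\mathcal B$. Let all brands have the same price, the same depreciation rate and no cap. Set $\alpha=0$, $\delta=1/2$, switching costs equal to zero, and $\gamma>0$. As the price varies, let $w=Je^{\gamma h}$ range over a nondegenerate compact interval $I$ compatible with Assumption 1(B).

There are two persistent states, $z^0$ and $z^1$. In the data the price state is always $s^0=(z^0,e^0)$, with $w=w_0$, and the initial brand is uniformly distributed. A belief is indexed by a probability distribution $G$ on $I$. At $z^0$, the consumer expects to move to $z^1$, with $w$ drawn from $G$. At $z^1$, she expects to move to a fixed state $s^1=(z^1,e^1)$.

By symmetry, the brands bought are uniform and independent of spell lengths. Only the spell lengths are informative.

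At states with $z=z^1$, the product $x_d=wO_d$ depends on neither $e$ nor $G$. It is strictly decreasing in $d$ and at most $q^d$. By Lemma 2, $x_d=w(s^1)g(q^d,s^1)$ for $d\ge d_0$. At the observed state $s^0$, equation (2) gives

$$
\log O_d=-\beta d-\log w_0+\frac12\int\log\frac{w+x_{d+1}}{w+x_1}\,dG(w).\tag{11}
$$

Comparison with (3) shows that $u(s^0)$ equals

$$u_G=w_0^{-1}\exp\Big\{\frac12\int\log\frac{w}{w+x_1}\,dG(w)\Big\}\in[1/C,C].$$

Let $\mathcal H$ be the space of real sequences $\phi=(\phi_d)_{d\ge1}$ such that $\phi_d=\chi(q^d)$ for $d\ge d_0$, for some $\chi$ analytic on $|x|\le r$. Give it the norm $\|\phi\|=\max\{\sup_d|\phi_d|,\sup|\chi|\}$. This norm is submultiplicative, and $(q^{ad})_d$ has norm at most one for every integer $a\ge0$.

With $\sigma_d=q^{d(d+1)/2}$, write

$$
S_d(G;\beta)=u_G^d\,\sigma_d\,\Phi^G_d.\tag{12}
$$

By Lemma 1, $\Phi^G_d=\prod_{i\le d}O_i/[u_Gq^i(1+O_i)]$ lies in $[1/C,C]$. Using $S_d=f_dO_d$ and Lemma 2, the sequences $\Phi^G$, $1/\Phi^G$ and $(O_d)_d$ belong to $\mathcal H$, with norms at most $C$ uniformly in $G$.

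I use the following standard fact.

> **(P)** On polynomials of degree at most $L\geq1$, the following norms are equivalent up to factors $C^L$: the sum of the absolute coefficients, the supremum on a fixed nondegenerate interval or disc, and the $L^2$ norm on a fixed interval with a fixed Jacobi weight.

The first lemma shows that beliefs can produce any sufficiently small perturbation in $\mathcal H$.

**LEMMA 4.** *There are a nondegenerate interval $\mathcal U$ and beliefs $G_u$, $u\in\mathcal U$, with $u_{G_u}=u$ and the following property. If $L\geq1$ and $\|\phi-\Phi^{G_u}\|\le C^{-L}$, then some belief $G$ satisfies $S_d(G;\beta)=u^d\sigma_d\phi_d$ for all $d\le L$.*

*Proof.* Take two distributions on $I$ with densities bounded away from zero and different values of $u_G$. Let the $G_u$ be their mixtures. Write $\Phi$ and $O_d$ for the sequences under $G_u$, and let $\varrho=\|\phi-\Phi\|$.

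Set $\phi_0=\Phi_0=1$ and $\tau_d=\phi_d\Phi_{d-1}/(\Phi_d\phi_{d-1})$. We need to multiply the probability of waiting at duration $d$ by $\tau_d$. This amounts to raising $\log O_d$ by

$$c_d=\log\tau_d-\log[1-O_d(\tau_d-1)].$$

For small $\varrho$ we have $|c_d|\le C\varrho$. For $d>d_0$, $c_d$ is the value at $q^d$ of a function that is analytic and bounded by $C\varrho$ on $|x|\le qr$.

Put $v_1=0$ and $v_{d+1}=2c_d$. By (11), it suffices to find a signed measure $\nu$ on $I$, with total mass zero and density bounded by $C^L\varrho$, such that

$$\int\log(w+x_i)\,d\nu(w)=v_i,\qquad i=1,\dots,L+1.$$

Then $G=G_u+\nu$ is a probability distribution once $\varrho$ is below a sufficiently small $C^{-L}$.

The map $x\mapsto w(s^1)g(qx,s^1)$ sends $q^d$ to $x_{d+1}$ for large $d$. It vanishes at zero with nonzero derivative, so it is invertible near zero. Hence there are a fixed radius $r_1\in(0,1)$, different from every $x_i$, and a function $\chi$, analytic and bounded by $C\varrho$ on $|x|\le r_1$, such that $v_i=\chi(x_i)$ whenever $x_i<r_1$.

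Let $\Gamma(w)=\prod_{i=1}^{L+1}(w+x_i)$. For polynomials $p$ of degree at most $L$, define

$$\Lambda(p)=\sum_{i=1}^{L+1}v_i\,\frac{p(-x_i)}{\Gamma'(-x_i)}.$$

The terms with $x_i<r_1$ add up to the sum of the residues of $\chi(-w)p(w)/\Gamma(w)$ inside $|w|=r_1$. On that circle $|\Gamma|\ge C^{-L}$. There are boundedly many other terms, and each has $|\Gamma'(-x_i)|\ge C^{-L}$. Therefore

$$|\Lambda(p)|\le C^L\varrho\max_{|w|\le1}|p(w)|.$$

Let $\varpi(w)=(w-\min I)(\max I-w)$. By the Riesz representation theorem and (P), $\Lambda(p)=\int_I\varpi p_0p\,dw$ for a polynomial $p_0$ of degree at most $L$ whose coefficients are bounded by $C^L\varrho$. Take

$$d\nu=-(\varpi p_0\Gamma)'\,dw.$$

This measure has mass zero and density bounded by $C^L\varrho$. Integration by parts gives $\int\log(w+x_i)\,d\nu=\Lambda(\Gamma/(w+x_i))=v_i$. ∎

Now let $\beta'\in\mathcal B$ and $\eta=|\beta'-\beta|$. Moving from $\beta$ to $\beta'$ changes flow utility by at most $\eta$ times the duration. So it changes $V(\cdot,d,\cdot)$ by at most $\eta\sum_{t\geq0}2^{-t}(d+t)=\eta(2d+2)$. It follows that $\log O_d$ changes by at most $6\eta d$, and $\log S_d$ by at most $6\eta d^2$. If $\eta L^2\le1$, then

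$$
S_d(G;\beta')=u_G^d\,\sigma_d\,(\Phi_d^G+\xi_d),\qquad|\xi_d|\le CL^2\eta,\qquad d\le L.\tag{13}
$$

*Proof of Proposition 2(c).* Apply (13) with $G=G_u$ and $L=T$. We have $|q^m-q^l|\ge(1-q)q^{\min\{l,m\}}$ for $l\neq m$. Hence the Lagrange basis polynomials for the nodes $q,\dots,q^T$ are bounded by $C^Tq^{-T^2/2}$ on the unit disc. So $(\xi_d)_{d\le T}$ extends to an element of $\mathcal H$ with norm at most $C^T\eta q^{-T^2/2}$.

Take $\eta=C^{-T}q^{T^2/2}$ with $C$ large. Lemma 4 gives a belief $G$ with $S_d(G;\beta)=S_d(G_u;\beta')$ for all $d\le T$. The two specifications generate the same data. ∎

Mixing over beliefs allows a much larger $\eta$. The argument uses the duality between mixtures and linear functionals, as in Donoho and Liu (1991) and Polyanskiy and Wu (2019). For a list $\mathbf d=(d_1,\dots,d_k)$ of positive integers, write $|\mathbf d|=\sum_i d_i$, $\sigma_{\mathbf d}=\prod_i\sigma_{d_i}$ and $S_{\mathbf d}=\prod_iS_{d_i}$.

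**LEMMA 5.** *Fix a finite $K$. There is a constant $C_0$ such that, if $1\le T\le L$ and $0<\eta\le C_0^{-L}q^{T^2/8}$, there are distributions $F$ and $F'$ over beliefs with*

$$
\Big|\int S_{\mathbf d}(G;\beta)\,dF-\int S_{\mathbf d}(G;\beta')\,dF'\Big|\le C_0^L\,\eta\,\sigma_{\mathbf d}\,1\{|\mathbf d|>T\}\tag{14}
$$

*for every list with at most $K$ entries and $|\mathbf d|\le L$.*

*Proof.* **Step 1: separation.** By (11), $S_d$ is weakly continuous in $G$. So the vectors of moments attainable under $\beta$, and under $\beta'$, form two compact convex sets.

Suppose (14) cannot be met. The separating hyperplane theorem then gives coefficients $\lambda_{\mathbf d}$ such that the functions

$$P(G)=\lambda_0+\sum_{\mathbf d}\lambda_{\mathbf d}S_{\mathbf d}(G;\beta),\qquad P'(G)=\lambda_0+\sum_{\mathbf d}\lambda_{\mathbf d}S_{\mathbf d}(G;\beta')$$

satisfy $P(G)-P'(G')>C_0^L\eta Y$ for all $G$ and $G'$. Here $Y=\sum_{|\mathbf d|>T}|\lambda_{\mathbf d}|\sigma_{\mathbf d}$.

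Choose $\lambda_0$ so that $\min P=0$, and let $G^*$ attain $\bar P=\max P$. Taking $G$ to be a minimizer and $G'=G^*$ gives

$$
P(G^*)-P'(G^*)>\bar P+C_0^L\eta Y.\tag{15}
$$

I show that this is impossible for large $C_0$.

**Step 2: the homogeneous parts are bounded.** Substitute $u^d\sigma_d\phi_d$ for $S_d$ in $P$. The result is

$$\tilde P(u,\phi)=\lambda_0+\sum_{k\le K}\sum_{M\le L}u^M\mathcal A_{k,M}(\phi,\dots,\phi),$$

where $\mathcal A_{k,M}$ is the symmetric $k$-linear form that collects the lists with $k$ entries and sum $M$.

By Lemma 4, $|\tilde P(u,\phi)|\le\bar P$ when $u\in\mathcal U$ and $\|\phi-\Phi^{G_u}\|\le C^{-L}$. The degree of $\tilde P$ in $\phi$ is at most the fixed number $K$. Extrapolating along lines through $\Phi^{G_u}$ therefore gives $|\tilde P(u,\phi)|\le C^L\bar P$ for all $u\in\mathcal U$ and $\|\phi\|\le1$.

Apply (P) first in $u$ and then in the scale of $\phi$, and polarize. This shows that every $\mathcal A_{k,M}$ has norm at most $C^L\bar P$ on $\mathcal H^k$.

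**Step 3: two-sided interpolation.** Let $\xi$ be as in (13) for $G^*$, and let $M\le T$ and $n=\lceil M/2\rceil$. The Lagrange basis for the nodes $q^0,\dots,q^{2n}$, among Laurent polynomials with powers from $-n$ to $n$, is

$$p_m(x)=\Big(\frac{q^m}x\Big)^n\prod_{l\ne m}\frac{x-q^l}{q^m-q^l}.$$

On $|x|=1$,

$$|p_m(x)|\le C^nq^{\,mn-m(m-1)/2-m(2n-m)}\le C^nq^{-n^2/2}.$$

Since $p_m(q^{2n}/x)=p_{2n-m}(x)$, the same bound holds on $|x|=q^{2n}$. Interpolate $\xi_1,\dots,\xi_M$, with zeros at the other nodes, and apply Cauchy's estimates on the two circles. We obtain

$$
\xi_d=\sum_{a=0}^n\mu_a\,q^{ad}+\sum_{a=1}^n\mu'_a\,q^{a(M-d)},\qquad1\le d\le M,\tag{16}
$$

where $\sum|\mu_a|+\sum|\mu_a'|\le Z:=C^L\eta q^{-T^2/8}$. For large $C_0$, $Z\le1$.

**Step 4: the contradiction.** The form $\mathcal A_{k,M}$ involves only lists with sum $M$. So it depends only on the first $M$ entries of its arguments, and multiplying all its arguments by $(q^{ad})_d$ multiplies its value by $q^{aM}$.

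Suppose that each argument is either $\Phi^{G^*}$ or one of the basis sequences in (16). If sequences of the second kind, $(q^{a(M-d)})_d$, are present, let $a^*$ be the largest of their indices. Multiply all the arguments by $(q^{a^*d})_d$ and divide the value by $q^{a^*M}$. The divisor cancels the factor $q^{a^*M}$ in one argument with index $a^*$. All the arguments are now in $\mathcal H$, with norms at most $C$.

By Step 2, every such value of $\mathcal A_{k,M}$ is at most $C^L\bar P$ in absolute value. By multilinearity and (16), replacing $\Phi^{G^*}$ with $\Phi^{G^*}+\xi$ in all the arguments changes $\mathcal A_{k,M}$ by at most $C^L\bar PZ$.

For lists with $|\mathbf d|>T$, equation (13) directly gives $|S_{\mathbf d}(G^*;\beta')-S_{\mathbf d}(G^*;\beta)|\le C^L\eta\sigma_{\mathbf d}$. Adding up,

$$|P(G^*)-P'(G^*)|\le C^L\eta q^{-T^2/8}\,\bar P+C^L\eta Y,$$

with $C$ independent of $C_0$. For large $C_0$ this contradicts (15). ∎

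*Proof of Proposition 2(b).* For a given belief, the probability of a pattern of spells in the design $(K,T)$ is a product of at most $K$ factors. There is one factor $S_{d-1}-S_d$ for each complete spell, and possibly one factor $S_d$ for an incomplete spell. It is therefore a linear combination of a constant and the $S_{\mathbf d}$ with at most $K$ entries and $|\mathbf d|\le T$.

Apply Lemma 5 with $L=T$ and $\eta=C_0^{-T}q^{T^2/8}$, enlarging $C_0$ so that $\beta'\in\mathcal B$. The populations $(\beta,F)$ and $(\beta',F')$ generate the same data. ∎

## 4 Estimation

The comparisons in Proposition 1(b) are exact, so $\gamma$ and $\tilde\beta^{sc}$ can be estimated by conditional maximum likelihood, as in Aguirregabiria (2023). This section deals with the depreciation rate when there is no cap. The data are $N$ independent consumers observed in the design $(K,\infty)$.

**ASSUMPTION 4.** *For some $\rho\in(0,1/[J(1+\kappa)]]$ and all finite $T$, $\mathbb P(E_{j,T})\ge\rho^T$ and $\mathbb P(y_1=j\mid E_{j,T})\ge\rho$.* ∎

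This assumption involves only observables, and it allows long runs of stable prices to be exponentially rare. Let $\mathcal P$ be the class of populations that satisfy Assumptions 1, 2 and 4 with the given $\kappa$ and $\rho$, with $d^*=\infty$ and $\beta\in\mathcal B$. Constants may now also depend on $\rho$.

Write $Q_m(n)$ to show the dependence on $n$. Let $\hat Q_m(n)$ be the sample frequencies, and let $\hat M_n$ be the sample version of (9). The estimator has three steps.

1. Choose the smallest $n\geq1$ such that $\hat Q_0(n)\le N^{-1/2}$.
2. Compute the pilot estimate $\check\beta=\log[\hat Q_0(n)/\hat Q_1(n)]$.
3. Let $\hat\beta$ minimize $|\hat M_n(b)|$ over $|b-\check\beta|\le n^{-2}$.

If a step is undefined, set $\hat\beta=\underline\beta$.

**PROPOSITION 3.** *(a) If $K\ge2$, then*

$$\sup_{\mathcal P}\ \mathbb P\Big(|\hat\beta-\beta|>N^{-1/4}e^{C\sqrt{\log N}}\Big)\to0\qquad\text{as }N\to\infty.$$

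*(b) For every finite $K$, all large $N$, and every estimator $\beta_N$,*

$$\sup_{\mathcal P}\ \mathbb P\Big(|\beta_N-\beta|\ge N^{-K/(2K+4)}e^{-C\sqrt{\log N}}\Big)\ge\frac14.$$

*In particular, the minimax rate with three purchases $(K=2)$ is $N^{-1/4+o(1)}$.*

*Proof.* (a) All statements are uniform over $\mathcal P$. Lemma 1 and (4) give

$$C^{-n}\pi^{n-1}q^{n^2/2}\le f_n\le C^nq^{n^2/2}.$$

Assumption 4 implies $\mathbb E[\pi\mid E_{j,2n}]\ge\rho$. By Jensen's inequality,

$$C^{-n}q^{n^2}\le Q_0(n)\le C^nq^{n^2}.$$

Let $n^*=\sqrt{\log N/(2\beta)}$. For a large constant $C_1$ and large $N$, we have $Q_0(n)\ge4N^{-1/2}$ for all $n\le n^*-C_1$, and $Q_0(n)\le N^{-1/2}/2$ at $n=\lceil n^*+C_1\rceil$. By Chebyshev's inequality, for each of these $n$ the frequency $\hat Q_0(n)$ falls on the wrong side of $N^{-1/2}$ with probability $O(N^{-1/2})$. Hence the selected $n$ is within $C_1+1$ of $n^*$ with probability tending to one.

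It is therefore enough to treat each of these boundedly many values as fixed. For each of them,

$$q^{n^2/2}=N^{-1/4}e^{O(n)},\qquad(NQ_0)^{-1/2}=N^{-1/4}e^{O(n)}.$$

By Lemma 3(a), $\check\beta-\beta=O_p(q^n+(NQ_0)^{-1/2})=o_p(n^{-2})$. So, with probability tending to one, the search interval contains $\beta$ and lies within $2n^{-2}$ of it.

Let $X=\sup_{|b-\beta|\le2n^{-2}}|\hat M_n(b)-M_n(b)|$. Lemma 3(a) gives $Q_m\le Cq^{m^2}Q_0$, so

$$\mathbb EX\le C\sum_{|m|\le\bar m}q^{-m(m+1)/2}\sqrt{Q_m/N}\le C^n\sqrt{Q_0/N}.$$

By construction $|\hat M_n(\hat\beta)|\le|\hat M_n(\beta)|$. Lemma 3(b) and (c) then give

$$c\,|\hat\beta-\beta|\le\frac{2|M_n(\beta)|+2X}{Q_0}\le C^nq^{n^2/2}+\frac{2X}{Q_0}.$$

By Markov's inequality, $X\le e^n\mathbb EX$ with probability tending to one. Since $n=O(\sqrt{\log N})$, the result follows.

(b) The populations of Section 3.5 belong to $\mathcal P$. In them, $\mathbb P(E_{j,T})=1/J$, and the probability of an immediate repurchase is at least $1/[J(1+\kappa)]$. Apply Lemma 5 with $L=2KT$ and $\eta=C_0^{-L}q^{T^2/8}$, where $T$ is chosen below.

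Let $\mathbb P_F(\mathbf d)$ and $\mathbb P_{F'}(\mathbf d)$ be the two distributions of the $K$ spell lengths. Expanding $\prod_i(S_{d_i-1}-S_{d_i})$ and using (14) shows that they agree when $|\mathbf d|\le T$. When $T<|\mathbf d|\le L$,

$$|\mathbb P_F(\mathbf d)-\mathbb P_{F'}(\mathbf d)|\le C^L\eta\,\sigma_{\mathbf d},\qquad\mathbb P_F(\mathbf d)\ge C^{-L}\sigma_{\mathbf d},\qquad\sigma_{\mathbf d}\le q^{T^2/(2K)}.$$

If $|\mathbf d|>L$, some spell exceeds $2T$. By Lemma 1(a), this has probability at most $C^Tq^{2T^2}$ in both populations. The squared Hellinger distance therefore satisfies

$$\sum_{\mathbf d}\Big(\sqrt{\mathbb P_F(\mathbf d)}-\sqrt{\mathbb P_{F'}(\mathbf d)}\Big)^2\le C^T\eta^2q^{T^2/(2K)}+C^Tq^{2T^2}\le C^Tq^{T^2(K+2)/(4K)}.$$

Take the smallest $T$ for which the right side is at most $1/(4N)$. Then $\eta\ge N^{-K/(2K+4)}e^{-C\sqrt{\log N}}$, and the total variation distance between the two samples is at most $1/2$. By Le Cam's two-point argument (Tsybakov, 2009, Chapter 2), any estimator errs by at least $\eta/2$ with probability at least $1/4$ in one of the two populations. ∎

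The window used by $\hat\beta$ has about $\sqrt{2\log N/\beta}$ periods, so it grows very slowly with the number of households.

## 5 Conclusions

A cap on depreciation is not needed to identify the FE model of dynamic demand from four purchase events. Dropping it has a cost, which this paper measures when beliefs are unrestricted. A window of $T$ periods leaves an identified set of worst-case width $\exp\{-\beta T^2/8+O(T)\}$, and the best rate of estimation from three purchases is $N^{-1/4+o(1)}$.

Several questions remain open. First, the lower bounds use populations with constant observed prices and subjective beliefs. A researcher who knows the price process and imposes rational expectations may be able to do better.

Second, two constants are not pinned down. With an unlimited number of purchases, the coefficient of $\beta T^2$ in the exponent lies between $1/8$ and $1/2$. With $K\ge3$ spells, the minimax exponent lies between $1/4$ and $K/(2K+4)$.

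Third, the weights in (9) rely on depreciation being linear in duration. Other shapes would call for other weights.
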